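# Planar Lower Bounds for Arbitrary Stepsizes in a Relaxed Projection Algorithm for the Multiple-Sets Split Equality Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much the relaxed self-adaptive projection algorithm of Che and Chen, run without auxiliary sets, can gain in the worst case from a better stepsize. Firstly, we construct four $C^\infty$ convex functions on the plane whose averaged subgradient projection step is everywhere almost perpendicular to the direction of the solution. Then, for every $\kappa\ge18$ and sufficiently weak coupling, we obtain a problem that satisfies an error bound with condition number $\kappa$ and on which no real stepsize, at any point, multiplies the squared error by less than $1-5/\kappa$. The self-adaptive stepsize guarantees $1-1/\kappa$. With more constraints and a weaker error bound, the upper and lower rates have the same leading constant. Secondly, without an error bound, we show that any prescribed rate fails along a subsequence, on one problem, for all stepsizes. This holds for all nonzero starting points if the blocks are uncoupled, and for those with equal blocks if the coupling operators coincide. Finally, examples show that the obstruction disappears for exact projections.

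## 1. Introduction

Consider Euclidean spaces $H_1,H_2,H_3$, linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$, and sets $C_i=\{c_i\le0\}\subset H_1$ and $Q_j=\{q_j\le0\}\subset H_2$ given by convex functions. The multiple-sets split equality problem asks for

$$x\in\bigcap_{i=1}^tC_i,\qquad y\in\bigcap_{j=1}^rQ_j,\qquad Ax=By. \tag{1}$$

It extends the multiple-sets split feasibility problem of Censor et al. [1]. Relaxed methods, which follow Fukushima [2], replace each set by the half-space obtained by linearizing its function at the current iterate. Moudafi [3] gave such a method for $t=r=1$, and Dang et al. [4] gave one for (1) with a constant stepsize.

Che and Chen [5] proposed a self-adaptive version. Let $z_k=(x_k,y_k)$, and let $p_k$ be the proximity function of the half-spaces at step $k$. When the auxiliary sets $\Omega_1,\Omega_2$ of [5] are the whole spaces, their Algorithm 6 reads

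$$z_{k+1}=z_k-\lambda_k\nabla p_k(z_k), \tag{2}$$

$$\lambda_k=\omega_k\frac{2p_k(z_k)}{\|\nabla p_k(z_k)\|^2}, \tag{3}$$

where $\omega_k=2\sigma_k(1-\gamma_k)\in(0,2)$ combines their two parameters. Stepsizes of this type appear in Polyak [6], Combettes [7], and López et al. [8]. Their linear convergence under an error bound follows from standard arguments [9, 10].

The experiments in [5] show large gains over the constant stepsize, so it is natural to ask whether another rule could gain more. For exact projections it can. Then (2) is gradient descent on a fixed smooth convex function, and the silver stepsizes of Altschuler and Parrilo [11] reduce the dependence on the condition number from $\kappa$ to $\kappa^{0.79}$ (Example 13). Jeong and Hong [12] proved the silver rate sharp for predetermined schedules on smooth convex functions.

The closest lower bounds for relaxed methods are the oracle bounds for subgradient methods [13]. In particular, Wang [14] proved that Polyak's method is minimax optimal under error bounds. His result covers all subgradient-span methods, but for $N$ steps it uses dimension at least $N+1$, a resisting oracle, and one starting point. It leaves open what stepsizes can achieve in a fixed dimension, with smooth constraints, or from a typical starting point. Arbitrarily slow convergence is known for alternating projections in infinite dimensions [15], where there is no stepsize to choose. For a different algorithm, [16] gives an example on which no choice of its radius parameter yields linear convergence.

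We answer the stepsize question for (2) with $H_1=H_2=\mathbb R^2$, equal weights, and $C^\infty$ constraints. The stepsizes may be any real numbers, chosen with full knowledge of the problem.

(i) With $t=r=4$ and small $\|A\|,\|B\|$, every step from every point can be forced to have squared error ratio at least $1-5/\kappa$. Rule (3) with $\omega_k=1$ guarantees $1-1/\kappa$. For large $t=r$ and a weaker error bound with small modulus $\mu$, the corresponding ratios are $1-(1+\varepsilon)\mu^2$ and $1-\mu^2$ (Theorem 9).

(ii) Without an error bound, four functions defeat any prescribed rate along a subsequence. This holds for all stepsizes and all $z_0\ne0$, provided that $A=B=0$, or that $A=B$ and $x_0=y_0$ (Theorem 10).

The reason is that $p_k$ changes with the iterate, so the search direction need not be a gradient field. We make it circulate around the solution. That rotation defeats explicit steps is classical for monotone operators [17], and smooth planar convex counterexamples have been built scale by scale by Bolte and Pauwels [18]. To our knowledge, the realization of an almost pure rotation by four subgradient projections is new. Our bounds concern iteration (2). They do not apply to methods that use momentum or store earlier half-spaces.

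Section 2 fixes notation and recalls the upper bound. Section 3 contains the construction and the lower bounds. Section 4 gives examples that mark their scope.

## 2. Preliminaries

All constraint functions below are differentiable, and the solution set $\Gamma$ of (1) is nonempty. For a differentiable convex $f$ with $\{f\le0\}\neq\varnothing$, put

$$d_f(x)=\frac{f(x)}{\|\nabla f(x)\|^2}\nabla f(x)\quad\text{if } f(x)>0,\qquad d_f(x)=0\quad\text{otherwise}.$$

The relaxed projection of $x$ is $x-d_f(x)$. Multiplying $f$ by a positive constant does not change $d_f$. If $f(x^*)\le0$, convexity gives

$$\langle d_f(x),x-x^*\rangle\ge\|d_f(x)\|^2,\qquad\text{hence}\quad\|d_f(x)\|\le\|x-x^*\|. \tag{4}$$

Take positive weights with $\sum\alpha_i+\sum\beta_j=1$. Then $p_k(z_k)=p(z_k)$ and $\nabla p_k(z_k)=G(z_k)$, where, for $z=(x,y)$,

$$2p(z)=\sum_i\alpha_i\|d_{c_i}(x)\|^2+\sum_j\beta_j\|d_{q_j}(y)\|^2+\|Ax-By\|^2,$$

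$$G(z)=\Big(\sum_i\alpha_id_{c_i}(x)+A^T(Ax-By),\ \sum_j\beta_jd_{q_j}(y)-B^T(Ax-By)\Big).$$

Let $L=\max\{\sum\alpha_i,\sum\beta_j\}+\|A\|^2+\|B\|^2$. By (4) and the Cauchy–Schwarz inequality,

$$\langle G(z),z-z^*\rangle\ge2p(z)\quad(z^*\in\Gamma),\qquad\|G(z)\|^2\le2Lp(z). \tag{5}$$

We consider two error bounds, each required for all $z$:

$$L\operatorname{dist}^2(z,\Gamma)\le2\kappa\,p(z), \tag{6}$$

$$\mu\operatorname{dist}(z,\Gamma)\,\|G(z)\|\le2p(z). \tag{7}$$

By (5), condition (6) implies (7) with $\mu^2=1/\kappa$. Condition (7) is linear regularity, in the sense of [10], of the self-adaptive iteration map. The next estimate is standard.

**Lemma 1.** *Under (7), the iteration (2)–(3), stopped if it reaches $\Gamma$, satisfies*

$$\operatorname{dist}^2(z_{k+1},\Gamma)\le\big(1-\omega_k(2-\omega_k)\mu^2\big)\operatorname{dist}^2(z_k,\Gamma).$$

*Proof.* For $z^*=P_\Gamma z_k$, (5) gives

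$$\|z_{k+1}-z^*\|^2\le\|z_k-z^*\|^2-\omega_k(2-\omega_k)\frac{4p(z_k)^2}{\|G(z_k)\|^2}.$$

Now apply (7). ∎

In $\mathbb R^2$, we write $\psi$ for the polar angle of $x\ne0$, understood modulo $2\pi$, and $x^{(2)}$ for its second coordinate. The rotation through $\tau$ is $O_\tau$, and $J=O_{\pi/2}$.

**Definition 2.** Let $\mathcal F$ be the class of nonnegative $C^\infty$ convex functions on $\mathbb R^2$ that vanish at $0$. A function $f\in\mathcal F$ is *$N$-steep at $x$* if $\langle\nabla f(x),x\rangle\ge Nf(x)$. For $x\neq0$ and $0<\theta\le\pi/6$, put

$$T_\theta(x)=\{w:0\le\langle w,x\rangle\le\tan\theta\,\langle w,Jx\rangle\}.$$

Sums of $N$-steep functions are $N$-steep. The set $T_\theta(x)$ is a convex cone of opening $\theta$, and it grows with $\theta$. Its elements have pairwise nonnegative inner products and satisfy

$$\langle w,x\rangle\le\sin\theta\,\|w\|\|x\|. \tag{8}$$

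For $N\ge1$, let $\zeta_N(\tau)=\tau^{N+1}\exp(-1/\tau)$ for $\tau>0$, and let $\zeta_N(\tau)=0$ for $\tau\le0$.

**Lemma 3.** *Let $f,g\in\mathcal F$ and $x\ne0$.*

*(i) If $f$ is $N$-steep at $x$, then $\|d_f(x)\|\le\|x\|/N$.*

*(ii) If $\nabla f(x)\in T_\theta(x)$, then $d_f(x)\in T_\theta(x)$ and $\|d_f(x)\|\le\sin\theta\,\|x\|$.*

*(iii) If $\langle\nabla f(x),\nabla g(x)\rangle\ge0$, then $\|d_{f+g}(x)\|\le\|d_f(x)\|+\|d_g(x)\|$.*

*(iv) If $g$ is $(N+1)$-steep at $x$ and $g(x)\ge Nf(x)$, then $f+g$ is $N$-steep at $x$.*

*(v) If $S$ is sublinear and smooth off the origin, and $b>0$, then $\zeta_N(S-b)$ belongs to $\mathcal F$ and is $(N+1)$-steep everywhere.*

*Proof.* Part (i) follows from the Cauchy–Schwarz inequality. Convexity gives $0\le f(x)\le\langle\nabla f(x),x\rangle$. This yields (iv), and together with (8) it yields (ii). In (iii), $\|\nabla f+\nabla g\|\ge\max\{\|\nabla f\|,\|\nabla g\|\}$ at $x$.

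For (v), the function $\zeta_N$ is smooth and nondecreasing. It is convex because

$$\zeta_N''/\zeta_N=N(N+1)\tau^{-2}+2N\tau^{-3}+\tau^{-4}\qquad(\tau>0).$$

Steepness follows from $\tau\zeta_N'\ge(N+1)\zeta_N$ and $\langle\nabla S(x),x\rangle=S(x)$. ∎

## 3. Algorithm and Its Lower Bounds

The gradient of a convex function is radial somewhere on every circle. We therefore let each function push tangentially on a sector of an annulus and make it steep where its direction is unfavorable. Three sectors cover a circle, and a fourth function allows the passage to the next annulus.

**Lemma 4.** *For $0<\theta\le\pi/6$, there is a sublinear function $W$ on $\mathbb R^2$, smooth off the origin, with $0\le W(x)\le\|x\|$ and the following properties:*

*(i) $W(x)=0$ if $|\psi+\pi|\le\theta/4$;*

*(ii) $\nabla W(x)\in T_\theta(x)$ if $-\pi<\psi<\theta/4$;*

*(iii) $W(x)>0$ and $\|d_W(x)\|=\sin\theta\,\|x\|$ if $-\pi+2\theta\le\psi\le0$.*

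*Proof.* Put $a=\cot\theta$, $h(w)=\exp(aw)(\cos w)_+$, and $I=[-(\pi-\theta)/2,(\pi-\theta)/2]$. Define the sublinear function

$$W_0(x)=\max_{\tau\in I}\ \exp(a\tau)\langle(\cos\tau,\sin\tau),x\rangle_+=\|x\|\exp(a\psi)\max_{\tau\in I}h(\tau-\psi).$$

Let $-\pi-\theta/2\le\psi\le\theta/2$. Then $I-\psi\subset[-\pi/2,3\pi/2]$, and its right endpoint is at least $\pi/2-\theta$. The function $h$ increases on $[-\pi/2,\pi/2-\theta]$, decreases on $[\pi/2-\theta,\pi/2]$, and vanishes on $[\pi/2,3\pi/2]$. Hence the last maximum equals

$$h\big(\max\{\pi/2-\theta,\ -(\pi-\theta)/2-\psi\}\big).$$

This is nondecreasing in $\psi$. It is zero for $\psi\le-\pi+\theta/2$ and a positive constant for $\psi\ge-\pi+3\theta/2$.

Take a nonzero smooth $\chi\ge0$ supported in $[-\theta/4,\theta/4]$, and set $W(x)=\int\chi(\tau)W_0(O_\tau x)\,d\tau$. Scale $\chi$ so that $W(x)\le\|x\|$. The function $W$ is sublinear, and it is smooth off the origin because its angular profile is a convolution with $\chi$.

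For $-\pi-\theta/4\le\psi\le\theta/4$, we have $W(x)=\|x\|\exp(a\psi)H(\psi)$. Here $H$ is nondecreasing, zero for $\psi\le-\pi+\theta/4$, and a positive constant for $\psi\ge-\pi+7\theta/4$. This gives (i). Moreover,

$$\langle\nabla W,x\rangle=W,\qquad\langle\nabla W,Jx\rangle=\partial_\psi W\ge aW,$$

with equality where $H$ is constant. These relations give (ii) and (iii). ∎

**Lemma 5.** *For $0<\theta\le\pi/6$ and $0<\eta<1$, there is $K=K(\theta,\eta)\ge1$ with the following property. For all $0<u\le v$ and $N\ge1/\eta$, there are a function $f\in\mathcal F$ of polynomial growth, vanishing for $\|x\|\le u/K$, and vectors $e(x)\in T_\theta(x)$, $x\ne0$, such that*

*(i) $\|d_f(x)-e(x)\|\le\|x\|/N$ and $\|e(x)\|\le\sin\theta\,\|x\|$;*

*(ii) $\|e(x)\|\ge(1-\eta)\sin\theta\,\|x\|$ if $u\le\|x\|\le v$ and $\psi\in[-\pi+2\theta,0]$;*

*(iii) $e(x)=0$ unless $\psi\in[-\pi,\theta]$;*

*(iv) $\|e(x)\|\le2\eta\|x\|$ if $\|x\|\ge Kv$.*

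*Proof.* Take $W$ from Lemma 4. Let $w_0\in(0,1]$ be the minimum of $W(x)/\|x\|$ on the sector $\psi\in[-\pi+2\theta,0]$. By (4), $\|d_W(x)\|\le\operatorname{dist}(x,\{W=0\})$. Compactness of the unit circle and homogeneity therefore give $w_1>0$ such that

$$W(x)\le w_1\|x\|\quad\Longrightarrow\quad\|d_W(x)\|\le\eta\|x\|. \tag{9}$$

Put

$$\ell=\eta w_0u/3,\qquad b=\tfrac12\ell\sin(\theta/4),\qquad K=\max\{2/w_1,\ u/b\}.$$

The number $K$ depends only on $\theta$ and $\eta$. Mollifying $(w-2\ell)_+$ with an even kernel gives a smooth convex nondecreasing function $\phi$ that vanishes for $w\le\ell$ and equals $w-2\ell$ for $w\ge3\ell$. Define

$$f=\phi(W)+g,\qquad g=E\zeta_N(W-v)+E\zeta_N(x^{(2)}-b),$$

$$U=\{x:\ell<W(x)<2v,\ x^{(2)}<2b\},$$

where $E>0$ is chosen below. Since $b<\ell<v$, the function $f$ vanishes for $\|x\|\le b$. It belongs to $\mathcal F$ and has polynomial growth. Set $e=d_f$ on $U$ and $e=0$ elsewhere.

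*Outside $U$.* Choose $E$ so large that $E\zeta_N(w-v)\ge Nw$ for all $w\ge2v$, and $E\zeta_N(b)\ge2Nv$. Since $\phi(W)\le W$, and $\phi(W)=0$ when $W\le\ell$, we have $g\ge N\phi(W)$ outside $U$. By Lemma 3(iv) and (v), $f$ is $N$-steep there. Thus (i) holds outside $U$.

*Inside $U$.* Here $\|x\|>\ell$, so $\sin\psi<\sin(\theta/4)$. With Lemma 4(i), this gives $-\pi<\psi<\theta/4$. Hence (iii) holds, and $\nabla W(x)\in T_\theta(x)$. The gradient of $\zeta_N(x^{(2)}-b)$ can be nonzero only if $0<\psi<\theta/4$. It is then a positive multiple of $(0,1)$, which lies in $T_\theta(x)$. Therefore $\nabla f(x)\in T_\theta(x)$. Lemma 3(ii) gives $e(x)\in T_\theta(x)$ and (i).

For a point as in (ii), we have $3\ell/\eta\le W(x)\le v$ and $x^{(2)}\le0$. Thus $x\in U$ and $d_f=(1-2\ell/W)d_W$ at $x$. Lemma 4(iii) proves (ii).

Finally, let $x\in U$ and $\|x\|\ge Kv$. Then $W(x)<2v\le w_1\|x\|$, so (9) applies. Write $f=\Phi(W)+E\zeta_N(x^{(2)}-b)$. The function $\Phi$ is convex with $\Phi(0)=0$, so $\Phi(w)\le w\Phi'(w)$ and $\|d_{\Phi(W)}\|\le\|d_W\|$. Both summands of $f$ have gradients in $T_\theta(x)$. Lemma 3(i) and (iii) give $\|d_f(x)\|\le(\eta+1/N)\|x\|$, which proves (iv). ∎

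The next lemma joins functions that act on different scales.

**Lemma 6.** *For $j\in\mathbb Z$, let $0<R_{j+1}\le R_j/2$ and $2\le N_j\le N_{j+1}$. Let $f_j\in\mathcal F$ have polynomial growth and vanish for $\|x\|\le R_{j+1}$. Then there is $c\in\mathcal F$, positive off the origin, such that*

$$\|d_c(x)-d_{f_j}(x)\|\le2\|x\|/N_j\qquad(R_{j+1}\le\|x\|\le R_j/2), \tag{10}$$

$$\|d_c(x)\|\le\|d_{f_j}(x)\|+3\|x\|/N_j\qquad(R_j/2\le\|x\|\le R_j). \tag{11}$$

*Proof.* By polynomial growth, we can choose $M_j\ge N_j$ and $E_j>0$ such that $g_j(x)=E_j\zeta_{M_j}(\|x\|-R_j/2)$ satisfies $g_j\ge N_jf_j$ for $\|x\|\ge R_j$. Put $h_j=f_j+g_j$. This function vanishes for $\|x\|\le R_{j+1}$. By Lemma 3, it is $N_j$-steep for $\|x\|\ge R_j$. Since $\nabla g_j(x)$ is a nonnegative multiple of $x$, Lemma 3(iii) applies, and

$$d_{h_j}(x)=d_{f_j}(x)\ \text{ if }\|x\|\le R_j/2,\qquad\|d_{h_j}(x)\|\le\|d_{f_j}(x)\|+\|x\|/N_j\ \text{ for all }x. \tag{12}$$

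Let $D_j=\{R_{j+1}\le\|x\|\le R_j\}$. Let $S_j$ be the closure of the set of points of $D_j$ at which $h_j$ is not $N_j$-steep. We claim that $h_j>0$ on $S_j$.

Indeed, the convex set $\{h_j=0\}$ has $0$ in its interior. If $h_j(x)=0$, then $(1-1/N_j)x$ is also an interior point. For all $x'$ near $x$, it follows that

$$0=h_j\big((1-1/N_j)x'\big)\ge h_j(x')-\langle\nabla h_j(x'),x'\rangle/N_j.$$

So $x\notin S_j$, which proves the claim.

Thus $h_j$ and $\|\nabla h_j\|$ are bounded away from zero on the compact set $S_j$. By continuity, there is $\tau_j>0$ such that

$$g\in\mathcal F,\quad\|g\|_{C^1(D_j)}\le\tau_j\quad\Longrightarrow\quad\|d_{h_j+g}(x)-d_{h_j}(x)\|\le\|x\|/N_j\ \text{ on }S_j. \tag{13}$$

Set $a_0=1$. For $i=1,2,\dots$, choose $a_i>0$ so small that

$$a_i\|h_i\|_{C^i(\{\|x\|\le i\})}\le2^{-i},\qquad a_i\|h_i\|_{C^1(D_j)}\le2^{-i}a_j\tau_j\quad(0\le j<i).$$

Then, for $j=-1,-2,\dots$, choose $a_j>0$ so large that $\|\sum_{i>j}a_ih_i\|_{C^1(D_j)}\le a_j\tau_j$. This last inequality now holds for every $j\in\mathbb Z$.

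Define $c=\sum_{i\in\mathbb Z}a_ih_i$. The terms with $i<0$ form a locally finite sum. The remaining series converges locally uniformly with all derivatives. Hence $c\in\mathcal F$, and $c>0$ off the origin because $R_i\to0$ as $i\to\infty$.

On $D_j$, the terms with $i<j$ vanish together with their gradients. So $d_c=d_{h_j+g}$ there, where $g=a_j^{-1}\sum_{i>j}a_ih_i$. The function $g$ is $N_j$-steep on $D_j$. On $D_j\setminus S_j$, both $h_j$ and $h_j+g$ are therefore $N_j$-steep. On $S_j$, (13) applies. In both cases $\|d_c(x)-d_{h_j}(x)\|\le2\|x\|/N_j$, and (12) finishes the proof. ∎

We now assemble the constraints. Fix $t\ge4$, $m=t-1$, and $0<\delta\le1/8$. For $i\in\mathbb Z$, take $\theta_i\in(0,\pi/6]$ and put $s_i=\sin\theta_i$. Assume that $s_i=s_0$ for $i\le0$, and that

$$\text{either}\quad s_i=s_0\ \text{ for all }i\ge1,\qquad\text{or}\quad s_i\le\delta s_{i-1}^2\ \text{ for all }i\ge1. \tag{14}$$

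With $K_i=K(\theta_i,\delta s_i^2)$, define radii by

$$\rho_0=1,\qquad\rho_{j+1}=\frac{\rho_j}{2K_0K_{j-m}}\quad(j\in\mathbb Z). \tag{15}$$

The annuli $\rho_{j+1}<\|x\|\le\rho_j$ partition $\mathbb R^2\setminus\{0\}$. Also put

$$n_-=\Big\lfloor m\Big(\frac12-\frac{\theta_0}{\pi}\Big)\Big\rfloor\ge1,\qquad n_+=m\Big(\frac12+\frac{\theta_0}{2\pi}\Big)+2.$$

**Lemma 7.** *There are $c_1,\dots,c_t\in\mathcal F$, positive off the origin, with the following property. Whenever $\rho_{j+1}<\|x\|\le\rho_j$, there are $s\in\{s_{j-1},s_j\}$ and $w_1,\dots,w_t\in T_{\theta_{j-m}}(x)$ such that*

$$\|d_{c_i}(x)-w_i\|\le6\delta s^2\|x\|,\qquad\|w_i\|\le s_{j-m}\|x\|. \tag{16}$$

*At least $n_-$ of the $w_i$ have norm at least $(1-\delta)s\|x\|$, and at most $n_+$ are nonzero.*

*Proof.* For each $i\in\mathbb Z$, apply Lemma 5 with

$$\theta=\theta_i,\quad\eta=\delta s_i^2,\quad v=v_i:=\frac{\rho_i}{2K_0},\quad u=v_{i+m},\quad N=N_i:=\frac1{\delta s_{i+m}^2}.$$

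Compose the resulting function with $O_{2\pi i/m}$. Call it $f_i$, and let $e_i$ be the correspondingly rotated field. Lemma 5 holds for $f_i,e_i$ with $\psi$ replaced by $\psi+2\pi i/m$. By (15), $f_i$ vanishes for $\|x\|\le v_{i+m}/K_i=\rho_{i+t}$.

For each residue class modulo $t$, apply Lemma 6 to the $f_i,\rho_i,N_i$ with $i$ in that class. This defines $c_1,\dots,c_t$. We read the indices of $c_i$ and $w_i$ modulo $t$.

Let $\rho_{j+1}<\|x\|\le\rho_j$. Since $v_{j+1}<\rho_{j+1}$ and $\rho_j\le v_{j-1}$, there is $n\in\{j-1,j\}$ with $v_{n+1}<\|x\|\le v_n$. Put $s=s_n$. The indices $i=j-m,\dots,j$ represent all residue classes, and each satisfies $\rho_{i+t}\le\|x\|\le\rho_i$.

If $\|x\|\le\rho_i/2$, set $w_i=e_i(x)$. By (10) and Lemma 5(i),

$$\|d_{c_i}(x)-w_i\|\le3\|x\|/N_i\le3\delta s_j^2\|x\|\le3\delta s^2\|x\|.$$

The only remaining case is $i=j$ and $\|x\|>\rho_j/2=K_0v_j$. Then $n=j-1$, and we set $w_j=0$. If $s_j=s_0$, Lemma 5(iv) gives $\|e_j(x)\|\le2\delta s^2\|x\|$. Otherwise (14) gives $\|e_j(x)\|\le s_j\|x\|\le\delta s^2\|x\|$. By (11) and Lemma 5(i),

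$$\|d_{c_j}(x)\|\le\|e_j(x)\|+4\|x\|/N_j\le6\delta s^2\|x\|.$$

This proves the first inequality in (16). The second inequality and the cone condition follow from $\theta_i\le\theta_{j-m}$.

For the $m$ indices $i=n-m+1,\dots,n$, we have $w_i=e_i(x)$, $s_i\ge s$, and $v_{i+m}\le\|x\|\le v_i$. Their angles $\psi+2\pi i/m$ are equally spaced on the circle. At least $n_-$ of these angles lie in $[-\pi+2\theta_0,0]$, and Lemma 5(ii) applies to each such index. At most $n_+-1$ lie in $[-\pi,\theta_0]$. Lemma 5(iii), with one more index to account for, gives the bound $n_+$. ∎

For functions $c_1,\dots,c_t\in\mathcal F$ that are positive off the origin, consider (1) with

$$H_1=H_2=\mathbb R^2,\qquad r=t,\qquad q_i=c_i,\qquad\alpha_i=\beta_i=\frac1{2t}. \tag{17}$$

Then $\Gamma=\{0\}$ for all $A,B$. We study the following scheme, which contains (2)–(3).

**Algorithm 8.** Choose $z_0\in H_1\times H_2$ and any real numbers $\lambda_0,\lambda_1,\dots$. Set $z_{k+1}=z_k-\lambda_kG(z_k)$.

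**Theorem 9.** *(i) For every $\kappa\ge18$, there are $c_1,\dots,c_4\in\mathcal F$, positive off the origin, with the following property. If $\|A\|^2+\|B\|^2\le10^{-4}/\kappa$, then problem (17) satisfies (6), and every sequence generated by Algorithm 8 satisfies*

$$\|z_{k+1}\|^2\ge\Big(1-\frac5\kappa\Big)\|z_k\|^2\quad\text{for all }k. \tag{18}$$

*(ii) For every $\varepsilon>0$, there are $t\ge4$ and $\delta,\mu_0>0$ such that, for each $\mu\in(0,\mu_0]$, some $c_1,\dots,c_t\in\mathcal F$, positive off the origin, have the following property. If $\|A\|^2+\|B\|^2\le\delta\mu^2$, then problem (17) satisfies (7), and every sequence generated by Algorithm 8 satisfies*

$$\|z_{k+1}\|^2\ge\big(1-(1+\varepsilon)\mu^2\big)\|z_k\|^2\quad\text{for all }k. \tag{19}$$

*Proof.* Use Lemma 7 with all $s_i$ equal to one number $s\le1/2$. Suppose that $\xi:=16t\delta<1$ and $\|A\|^2+\|B\|^2\le\delta s^2$.

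For $z=(x,y)\ne0$, let $w_i(x),w_i(y)$ be the vectors from Lemma 7, with $w_i(0)=0$. Put

$$V=\frac1{2t}\Big(\sum_iw_i(x),\ \sum_iw_i(y)\Big).$$

Within each sum, the vectors have pairwise nonnegative inner products, so the sum is at least as long as each term. Lemma 7 and (8) give

$$\|V\|\ge\frac s{4t}\|z\|,\qquad\langle V,z\rangle\le s\|V\|\|z\|.$$

The coupling part of $G(z)$ has norm at most $\delta s^2\|z\|$. By (16),

$$\|G(z)-V\|\le4\delta s^2\|z\|\le\xi s\|V\|.$$

With (5), we obtain

$$0<\langle G(z),z\rangle\le(1+\xi)s\|V\|\|z\|\le\frac{1+\xi}{1-\xi}\,s\,\|G(z)\|\|z\|.$$

Hence, for every real $\lambda$,

$$\|z-\lambda G(z)\|^2\ge\|z\|^2-\frac{\langle G(z),z\rangle^2}{\|G(z)\|^2}\ge\Big(1-\Big(\frac{1+\xi}{1-\xi}\Big)^2s^2\Big)\|z\|^2. \tag{20}$$

Since $(1-\delta)s-6\delta s^2\ge(1-4\delta)s$, the two counts in Lemma 7 also give

$$2p(z)\ge\frac{n_-}{2t}(1-4\delta)^2s^2\|z\|^2,\qquad\|G(z)\|\le\frac{n_++4t\delta}{2t}\,s\|z\|. \tag{21}$$

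For (i), take $t=4$, $\delta=10^{-4}$, and $s^2=9/(2\kappa)$. Then $\xi=0.0064$, and (20) implies (18). By (21), $2\kappa p(z)\ge0.56\|z\|^2$. Since $L<0.51$, (6) holds.

For (ii), put $\nu=(1+\varepsilon)^{1/4}$. Choose $t$ large and $\theta^*\in(0,\pi/6]$ small so that $n_-/n_+\ge\nu^{-1/2}$ whenever $\theta_0\le\theta^*$. Next choose $\delta$ so small that

$$\xi<1,\qquad\frac{1+\xi}{1-\xi}\le\nu,\qquad\frac{(1-4\delta)^2}{1+2t\delta}\ge\nu^{-1/2}.$$

Set $\mu_0=\nu^{-1}\sin\theta^*$ and $s=\nu\mu$. Since $n_+\ge2$, (21) gives $2p(z)\ge(s/\nu)\|G(z)\|\|z\|$, which is (7). Finally, (20) gives (19). ∎

Lemma 1 and Theorem 9(i) show that, under (6), the best worst-case number of steps needed to reduce the error by a factor $\epsilon\le1/2$ is of order $\kappa\log(1/\epsilon)$. The self-adaptive stepsize attains this order. By part (ii), the choice $\omega_k=1$ also has the optimal leading constant under (7) as $\mu\to0$, when the number of constraints is unrestricted.

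Next we drop the error bound.

**Theorem 10.** *Let $\epsilon_k>0$ and $\epsilon_k\to0$. There are $c_1,\dots,c_4\in\mathcal F$, positive off the origin, and integers $k_1<k_2<\cdots$ with the following property. In problem (17), suppose that $A=B=0$, or that $A=B$ and $x_0=y_0$. Then every sequence generated by Algorithm 8 with $z_0\ne0$ satisfies*

$$\lim_{i\to\infty}\ \frac{1}{\epsilon_{k_i}}\min_{0\le k\le k_i}\|z_k\|=\infty.$$

*Proof.* Take $t=4$, $m=3$, $\delta=10^{-4}$, $k_0=0$, and $s_i=1/4$ for $i\le0$. By (15), for $i\ge1$ the radius $\rho_{i+3}$ depends only on the $s_n$ with $n\le i-1$. We can therefore choose, successively for $i=1,2,\dots$, first $k_i>k_{i-1}$ and then $s_i>0$ such that

$$\epsilon_{k_i}\le\frac{\rho_{i+3}}{3i},\qquad s_i\le\delta s_{i-1}^2,\qquad8k_is_i^2\le1. \tag{22}$$

Take $c_1,\dots,c_4$ from Lemma 7, and put $F=\frac18\sum_{n=1}^4d_{c_n}$.

Let $\rho_{j+1}<\|x\|\le\rho_j$, and let $V=\frac18\sum_nw_n$. Then $V\in T_{\theta_{j-3}}(x)$ and $\|V\|\ge s\|x\|/16$, where $s\le s_{j-3}$. By (16),

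$$\|F(x)-V\|\le3\delta s^2\|x\|\le48\delta s_{j-3}\|V\|.$$

With (4) and (8), this gives $0<\langle F(x),x\rangle\le2s_{j-3}\|F(x)\|\|x\|$. Consequently,

$$\|x-\lambda F(x)\|^2\ge(1-4s_{j-3}^2)\|x\|^2\ge\tfrac34\|x\|^2\qquad(\lambda\in\mathbb R). \tag{23}$$

If $A=B$ and $x_0=y_0$, induction gives $x_k=y_k$ for all $k$. So under either hypothesis the coupling term vanishes, and $x_{k+1}=x_k-\lambda_kF(x_k)$. By symmetry we may assume that $x_0\ne0$.

Let $i$ be so large that $\rho:=\rho_{i+3}\le\|x_0\|$. We claim that

$$\|x_k\|^2\ge\tfrac14\rho^2(1-4s_i^2)^k\qquad\text{for all }k.$$

This holds for $k=0$. If $\|x_k\|>\rho$, then (23) gives $\|x_{k+1}\|^2\ge\frac34\rho^2$. Otherwise $x_k$ lies in an annulus with $j\ge i+3$, and (23) gives $\|x_{k+1}\|^2\ge(1-4s_i^2)\|x_k\|^2$. The claim follows by induction.

For $k\le k_i$, Bernoulli's inequality and (22) give $(1-4s_i^2)^k\ge1/2$. Thus $\|z_k\|\ge\|x_k\|\ge\rho/3\ge i\epsilon_{k_i}$. ∎

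**Remark 11.** Changing the weights at each step does not remove the obstruction in Theorem 9, provided that they stay above a number $\underline\alpha>0$ fixed before the construction. With the correspondingly weighted $V$, we have $\|V\|\ge\underline\alpha s\|z\|/2$ and $\|G-V\|\le7\delta s^2\|z\|$. So (20) holds with $\xi=14\delta/\underline\alpha$ once $\delta<\underline\alpha/14$. When $A=B=0$, the lower bounds hold for each block separately. They then also cover different stepsizes in the two blocks, and the alternating order of [4] without auxiliary sets.

## 4. Examples

The following examples are analytic and describe the scope of the two theorems.

**Example 12 (coupling of norm one).** Take the functions of Theorem 9(i) with $A=B=I$. Then $L=5/2$. The lower bound on $p$ in (21) does not involve the coupling, so (6) holds with $5\kappa$ in place of $\kappa$. If $x_0=y_0$, the iterates are the same as for $A=B=0$, and (18) holds. Thus, for starting points with equal blocks, the order $\kappa\log(1/\epsilon)$ is optimal without any smallness assumption on the coupling.

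**Example 13 (exact projections).** Take any problem satisfying (6). Replace $d_{c_i}$ by $I-P_{C_i}$ and $d_{q_j}$ by $I-P_{Q_j}$, and call the resulting proximity function $\bar p$. It is convex with an $L$-Lipschitz gradient, and the search direction is $\nabla\bar p$. By (4), $\bar p\ge p$, so $\bar p$ also satisfies (6).

Altschuler and Parrilo [11] proved the following for convex functions that have an $L$-Lipschitz gradient and a minimizer $z^*$. If $n+1$ is a power of two, then $n$ gradient steps, with stepsizes depending only on $n$ and $L$, leave an objective gap of at most $CL\|z_0-z^*\|^2n^{-\vartheta}$. Here $C$ is an absolute constant and $\vartheta=\log_2(1+\sqrt2)$. Hence

$$\operatorname{dist}^2(z_n,\Gamma)\le2C\kappa\,n^{-\vartheta}\operatorname{dist}^2(z_0,\Gamma).$$

Repeating the schedule reduces the error by a factor $\epsilon\le1/2$ in $O(\kappa^{1/\vartheta}\log(1/\epsilon))$ steps, where $1/\vartheta<0.79$. By Theorem 9, no stepsizes achieve this for relaxed projections on the same class of problems.

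**Example 14 (cases without an obstruction at every point).** Let $\Gamma=\{0\}$. In each of the following cases, every sphere about $0$ contains a point from which one positive step reaches the solution.

(i) The projections are exact.

(ii) $t=1$, $A=0$, and $H_1\neq\{0\}$.

(iii) $\dim H_1+\dim H_2$ is odd.

It suffices to find a point $z$ on the sphere at which the search direction is a multiple of $z$. That multiple is positive by the first inequality in (5), which also holds for exact projections. In case (i), maximize $\bar p$ on the sphere. In case (ii), take $z=(x,0)$, where $x$ maximizes $c_1$ on the corresponding sphere of $H_1$. In case (iii), $G$ is continuous, by continuity of the gradients and by (4). Its tangential component vanishes somewhere by the hairy ball theorem.

Thus a bound such as (18), valid at every point and for every stepsize, requires relaxed projections and even total dimension. For uncoupled blocks it also requires more than one constraint per block. The functions constructed here do not satisfy Slater's condition, and we have not determined whether four is the least possible number of them.
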